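# The Triangle Inequality for Tsallis Regularized Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Muzellec, Nock, Patrini and Nielsen add a multiple $\beta$ of the marginal entropies to Tsallis regularized optimal transport (TROT), which leaves the transportation plan unchanged. They show that for Shannon's entropy and $\beta\ge1$ the result satisfies the triangle inequality. We determine when this inequality holds for every index $q>0$, every regularization strength $1/\lambda$ and every metric on $n$ points. For $q\le1$ the geometry is irrelevant: it holds if and only if $\beta\ge(1+n^{1-q})/2$. For $q>1$ the number of points is irrelevant: it holds if and only if $\beta\ge1$ and every detour in the ground space costs at least $q/(\lambda(q-1))$. The usual gluing of transportation plans does not yield the first threshold. We obtain it from a new principle, valid exactly for $q\le2$: an affine lower bound on the entropy of the best gluing holds as soon as it holds for eight triples of independent variables. We also show that the entropy-constrained version of TROT is not a distance in general for any $q\ne1$, contrary to a published claim. For $q>1$ and weak enough regularization, the choice $\beta=1/2$ gives the square of a continuous distance.

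## 1 Introduction

Optimal transport turns a metric between points into a metric between probability distributions [11]. Entropic regularization makes it much cheaper to compute [3], but the regularized value is no longer a metric, and one has to ask which axioms can be recovered.

Muzellec, Nock, Patrini and Nielsen [9] regularize with a Tsallis entropy $H_q$. In their application, ecological inference, the unknown is the transportation plan, so they look for a repair that does not move the plan. They add $\beta/\lambda$ times the entropies of the two marginals, and prove the triangle inequality when $q=1$ and $\beta\ge1$. This leaves out every entropy of the family but Shannon's. *For which entropies, weights and ground metrics does the repair work?*

We make *three* contributions. (i) We answer the question completely. We also find all the additive constants that restore the inequality for every ground metric at once. (ii) We prove an optimal gluing theorem for Tsallis entropies. It gives sharp inequalities for $q<1$, where subadditivity fails and the usual information-theoretic tools are unavailable. (iii) We examine the two other candidates for a distance in [9]. The entropy-constrained one, stated there to be a distance for all $q\ge1$, fails for $q\neq1$. The one with $\beta=1/2$, known only to satisfy a weak identity of the indiscernibles, can be the square of a distance.

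The closest earlier proofs follow Cuturi [3]: two plans are glued into a Markov chain, and a data processing inequality is applied. This is the method of [9], and of Bresch and Stein [2], who obtain triangle inequalities for Rényi *divergences* to the product of the marginals. Amid, Nielsen, Nock and Warmuth [1] prove a relaxed triangle inequality for a different, tempered transport cost. For Tsallis *entropies*, Daróczy [4] and Furuichi [7] proved subadditivity and strong subadditivity when $q\ge1$, but these do not imply data processing (§5). Another plan-preserving correction is the Sinkhorn divergence [5], whose square root violates the triangle inequality [8]. We know of no earlier necessary and sufficient condition for the repair of [9], and of no valid triangle inequality for it when $q\ne1$.

§2 fixes notation, §3 answers the question, and §4 presents the gluing theorem. §5 treats the two other candidates and §6 concludes. All proofs are in the Supplementary Material (SM).

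## 2 Basic definitions and notation

Throughout, $q>0$, $\lambda>0$ and $n\ge2$. We write $\triangle_n$ for the probability simplex, $e_i$ for its vertices, $u$ for the uniform distribution, and $U(r,c)$ for the set of plans with marginals $r$ and $c$. A *distance matrix* $M=(m_{ij})$ is the matrix of a metric on $n$ points. We let $[t]_+=\max(t,0)$.

For a nonnegative array $p$, let $N(p)=\sum_i p_i^q$. The Tsallis entropy of a probability array is
$$H_q(p)=\frac{N(p)-1}{1-q},$$
and $H_1$ is Shannon's entropy. It is concave, and on $\triangle_n$ it lies between $0$ and $h_n:=H_q(u)$. Note that $n^{1-q}=1+(1-q)h_n$. The objects defined in [9] are
$$d^{\lambda,q}_M(r,c)=\min_{P\in U(r,c)}\langle P,M\rangle-\frac1\lambda H_q(P),\qquad d^{\lambda,q,\beta}_M(r,c)=d^{\lambda,q}_M(r,c)+\frac\beta\lambda\big(H_q(r)+H_q(c)\big).$$
The unregularized distance is denoted $d_M$.

A *gluing* of $P\in U(x,y)$ and $P'\in U(y,z)$ is the law of a triple $(X,Y,Z)$ with $(X,Y)\sim P$ and $(Y,Z)\sim P'$. Its *outer plan* $S\in U(x,z)$ is the law of $(X,Z)$. Let $x^j$ and $z^j$ be the laws of $X$ and $Z$ given $Y=j$; indices with $y_j=0$ are always omitted. A gluing amounts to a choice of $S^j\in U(x^j,z^j)$ for each $j$, and then $S=\sum_j y_jS^j$. The *Markov gluing* takes $S^j=x^j(z^j)^\top$.

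We will use the chain rule [4] and its special case for products:
$$H_q(P)=H_q(y)+\sum_j y_j^qH_q(x^j),\qquad H_q(xy^\top)=H_q(x)+H_q(y)+(1-q)H_q(x)H_q(y).\tag{1}$$
In particular, a plan has at least the entropy of each of its marginals.

## 3 The triangle inequality for TROT

Only one feature of the ground metric matters.

**Definition.** The *detour gap* of a distance matrix is
$$g(M)=\min\{m_{ij}+m_{jk}-m_{ik}\;:\;i\ne j,\ k\ne j\},$$
where $i=k$ is allowed.

**Theorem 1.** *Let $M$ be any distance matrix on $n$ points, and let $\lambda>0$ and $\beta\in\mathbb R$.*

1. *For $0<q\le1$, $d^{\lambda,q,\beta}_M$ satisfies the triangle inequality if and only if*
$$\beta\ge\frac{1+n^{1-q}}2 .$$
2. *For $q>1$, it satisfies the triangle inequality if and only if*
$$\beta\ge1\quad\text{and}\quad\lambda\,g(M)\ge\frac q{q-1}.$$

*When these conditions hold, $\mathbb 1_{\{r\ne c\}}\,d^{\lambda,q,\beta}_M(r,c)$ is a distance.*

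Below $q=1$, the threshold is the same for every metric, however weak the regularization. For $q=1/2$ on a hundred points it is $\beta=5.5$.

Above $q=1$, no choice of $\beta$ and $\lambda$ works if one point lies between two others. This excludes regular grids, and the path metric of every connected graph that is not complete. On the other hand, adding a fixed toll $\tau$ to all off-diagonal costs raises the gap by at least $\tau$. Shannon's entropy is therefore the only member of the family for which one weight serves all finite metric spaces.

For $q>1$, the obstruction occurs when the intermediate distribution is a point mass, whose entropy is zero. An additive constant removes it.

**Theorem 2.** *Let $q>0$. The function $d^{\lambda,q,\beta}_M+\gamma/\lambda$ satisfies the triangle inequality for all distance matrices on $n$ points if and only if*
$$\gamma\ge[q-1]_+h_n^2\qquad\text{and}\qquad\gamma+2(\beta-1)h_n\ge[1-q]_+h_n^2 .$$
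*Moreover, let $q\le1$, and let $\eta:\triangle_n\to\mathbb R$ be any function such that $d^{\lambda,q}_M(r,c)+(\eta(r)+\eta(c))/\lambda$ satisfies the triangle inequality for all such matrices. Then $\eta\ge\frac12(1+n^{1-q})H_q$ everywhere.*

Thus for $q\le1$ the correction proposed in [9], with the weight of Theorem 1, is pointwise the smallest correction that works for all metrics. Theorem 2 also explains the jump at $q=1$. As $q\downarrow1$, the inequality eventually fails for every fixed $M$ and $\lambda$. For $\beta\ge1$, however, it fails by at most $(q-1)h_n^2/\lambda$.

## 4 Optimal gluing of transportation plans

The outer plan of any gluing costs no more than the two plans together. What we need is a gluing whose outer plan also has large entropy. The next theorem describes all affine bounds of this kind, for plans that may be rectangular.

**Theorem 3 (Optimal gluing).** *Let $0<q\le2$. Fix sizes $n_1,n_2,n_3\ge1$ and reals $c_0,\dots,c_3$, and consider the inequality*
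$$H_q(S)\ \ge\ c_0+c_1H_q(P)+c_2H_q(P')+c_3H_q(y).\tag{2}$$
*The following are equivalent.*

*(a) For all $x\in\triangle_{n_1}$, $y\in\triangle_{n_2}$, $z\in\triangle_{n_3}$, any plans $P\in U(x,y)$ and $P'\in U(y,z)$ have a gluing that satisfies (2).*

*(b) Inequality (2) holds for $P=xy^\top$, $P'=yz^\top$, $S=xz^\top$ in the eight cases where each of $x,y,z$ is either $e_1$ or uniform.*

*For every $q>2$, there are sizes and coefficients for which (b) holds and (a) fails.*

The proof does not construct the gluing. It takes a worst pair of plans and removes mass from the heaviest intermediate point, along the *escort distributions* of order $2-q$ of the two conditional laws. In that direction, the first-order change is controlled by that of an independent triple.

The case needed in §3 remains true beyond $q=2$.

**Theorem 4.** *For every $q>0$, any $n\times n$ plans $P\in U(x,y)$ and $P'\in U(y,z)$ have a gluing with*
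$$H_q(P)+H_q(P')-H_q(S)\ \le\ (1+n^{1-q})\,H_q(y)+[q-1]_+h_n^2 .\tag{3}$$
*For every $q<1$ and $n\ge2$, there are plans whose Markov gluing violates (3).*

These results have a direct reading in ecological inference. Let $X$ be ethnicity, $Y$ county and $Z$ party. Then $P$ and $P'$ are the published aggregates, a gluing is a choice of one table per county, and $S$ is the statewide table. The Markov gluing is the neighborhood model [6]. Theorem 3 gives the sharp affine bounds on how much statewide entropy the aggregates must leave possible. By Theorem 4, the neighborhood model need not reach them.

## 5 Two other candidates for a distance

**The constrained version.** For $P\in U(r,c)$, let $I_q(P)=H_q(r)+H_q(c)-H_q(P)$, and define
$$d_{M,\alpha,q}(r,c)=\min\{\langle P,M\rangle:\ P\in U(r,c),\ I_q(P)\le\alpha\}.$$
We use the sign convention of [3]. With the opposite sign of $\alpha$, as printed in [9], no plan is feasible when $q\ge1$ and $\alpha>0$. If $(q-1)\alpha\ge1$, the constraint is void.

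It is stated in [9] that this function, set to zero on the diagonal, is a distance for $q\ge1$. The proof rests on a refined gluing lemma, according to which the Markov gluing satisfies $I_q(S)\le I_q(P)$. That lemma is false for $q>1$. If $y$ is a point mass, then $I_q(P)=0$, whereas $I_q(S)=(q-1)H_q(x)H_q(z)$. The faulty step is the identity $H_q(X|Y,Z)=H_q(X|Y)$ for Markov chains, which is special to $q=1$. The conclusion fails too.

**Theorem 5.** *Let $q\ne1$ and $\alpha>0$, with $(q-1)\alpha<1$. There are a distance matrix $M$ and distinct distributions $x,y,z$ such that*
$$d_{M,\alpha,q}(x,y)+d_{M,\alpha,q}(y,z)<d_{M,\alpha,q}(x,z)<\infty .$$

This does not affect the results of [9] for $q=1$, nor its algorithms or experiments.

**The weight $\beta=1/2$.** The distances of Theorem 1, like those of [2, 3], are set to zero on the diagonal by hand. For $q>1$ this can be avoided. Let $m_{\min}=\min_{i\ne j}m_{ij}$.

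**Theorem 6.** *If $q>1$ and $\lambda m_{\min}\ge2q/(q-1)$, then*
$$\tfrac12 d_M\le d^{\lambda,q,1/2}_M\le d_M,$$
*and $\big(d^{\lambda,q,1/2}_M\big)^{1/2}$ is a distance. If $q\le1$, or if $q>1$ and $\lambda m_{\min}<q/(2(q-1))$, then $d^{\lambda,q,1/2}_M$ takes negative values.*

In the first case, $d^{\lambda,q,1/2}_M(r,c)$ equals $d^{\lambda,q}_M(r,c)-\frac12d^{\lambda,q}_M(r,r)-\frac12d^{\lambda,q}_M(c,c)$. So in this regime the Tsallis analogue of the Sinkhorn divergence is a squared distance, a property that the Sinkhorn divergence lacks in general [8].

## 6 Discussion and conclusion

The repair of [9] extends beyond Shannon's entropy at a price that we have computed exactly. For $q<1$, the price is a weight that grows with the number of points. For $q>1$, it is either a detour gap in the ground metric or an additive constant.

Three questions remain. The best gluing solves a concave maximization problem, but for $q<1$ we have no closed-form gluing that satisfies (3). For $q>2$, the eight cases of Theorem 3 no longer suffice, and we do not know what replaces them. Finally, the two thresholds in Theorem 6 differ by a factor of four.

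---

# Supplementary Material: proofs

**Table of contents**

- A. Proof of Theorems 1 and 2
- B. Proof of Theorem 3
- C. Proof of Theorem 4
- D. Proof of Theorem 5
- E. Proof of Theorem 6

Section A uses Theorem 4. Sections B and C do not depend on it. We abbreviate $H=H_q$, $h=h_n$ and $a=n^{1-q}$.

Two elementary facts are used several times. First, for $q>1$, any probability vector $p$ and any index $j$, Bernoulli's inequality gives
$$H(p)\le\frac{1-p_j^q}{q-1}\le\frac q{q-1}(1-p_j).\tag{4}$$
Second, by (1), for $x,y,z\in\{e_1,u\}\subset\triangle_n$,
$$H(xy^\top)+H(yz^\top)-H(xz^\top)-(1+a)H(y)=\begin{cases}(q-1)H(x)H(z)&\text{if }y=e_1,\\ (q-1)(h-H(x))(h-H(z))&\text{if }y=u.\end{cases}\tag{5}$$
For either value of $y$, the maximum of (5) over $x,z\in\{e_1,u\}$ is $[q-1]_+h^2$.

## A. Proof of Theorems 1 and 2

Let $F=\lambda d^{\lambda,q}_M$, $g=g(M)$, and
$$\Gamma(x,y,z)=F(x,z)-F(x,y)-F(y,z).$$
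The triangle inequality for $d^{\lambda,q,\beta}_M+\gamma/\lambda$ reads
$$\Gamma(x,y,z)\le2\beta H(y)+\gamma\quad\text{for all }x,y,z.\tag{6}$$
Theorem 1 concerns $\gamma=0$.

Let $P$ and $P'$ be optimal for $F(x,y)$ and $F(y,z)$. In any gluing,
$$m_{XZ}\le m_{XY}+m_{YZ}-g\,\mathbb 1_{\{X\ne Y,\,Z\ne Y\}}.$$
Using the outer plan as a competitor for $F(x,z)$, we get
$$\Gamma(x,y,z)\le H(P)+H(P')-H(S)-\lambda g\Pr(X\ne Y,\,Z\ne Y).\tag{7}$$

**Sufficiency for $q\le1$.** By (7) and (3), $\Gamma\le(1+a)H(y)$.

**Necessity for $q\le1$.** Take $x=u$, $z=e_1$ and any $y$. The sets $U(u,e_1)$ and $U(y,e_1)$ are singletons, and $H(uy^\top)=h+aH(y)$. Using $uy^\top$ as a competitor for $F(u,y)$ gives
$$\Gamma(u,y,e_1)\ \ge\ (1+a)H(y)-\lambda\big(u^\top My+y^\top Me_1-u^\top Me_1\big)\ \ge\ (1+a)H(y)-2\lambda\,y^\top Me_1 ,\tag{8}$$
where the last step is the triangle inequality for $M$. Let $y=(1-\varepsilon)e_1+\varepsilon e_2$. Then $y^\top Me_1=\varepsilon m_{12}$, while $H(y)/\varepsilon\to\infty$ as $\varepsilon\to0$. So (6) forces $2\beta\ge1+a$.

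**Sufficiency for $q>1$.** For each $j$, choose $S^j\in U(x^j,z^j)$ so that one of the events $\{X\ne j\}$ and $\{Z\ne j\}$ contains the other. Given $Y=j$, their intersection then has probability
$$\omega_j=\min(1-x^j_j,\ 1-z^j_j).$$
Since $H(S^j)\ge\max(H(x^j),H(z^j))$, inequality (4) gives
$$H(x^j)+H(z^j)\le H(S^j)+\frac q{q-1}\,\omega_j .$$
By the chain rule, the bound $y_j^q\le y_j$ and the concavity of $H$,
$$\begin{aligned}H(P)+H(P')&\le2H(y)+\sum_jy_j\big(H(x^j)+H(z^j)\big)\\&\le2H(y)+H(S)+\frac q{q-1}\Pr(X\ne Y,\,Z\ne Y).\end{aligned}$$
If $\lambda g\ge q/(q-1)$, then (7) yields $\Gamma\le2H(y)$.

**Necessity for $q>1$.** For $x=e_1$, $z=e_2$ and $y=(e_1+e_2)/2$, all three plans are forced and $\Gamma=2H(y)>0$. Hence $\beta\ge1$ is necessary.

Now suppose that $\lambda g<q/(q-1)$, and let $i,j,k$ attain the gap. For $0<\varepsilon<1/2$, take
$$y=e_j,\qquad x=(1-\varepsilon)e_j+\varepsilon e_i,\qquad z=(1-\varepsilon)e_j+\varepsilon e_k .$$
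The set $U(x,z)$ consists of the plans $S_t$, $0\le t\le\varepsilon$, with entries
$$s_{ik}=t,\qquad s_{ij}=s_{jk}=\varepsilon-t,\qquad s_{jj}=1-2\varepsilon+t.$$
These four cells are distinct, even when $i=k$. Since $\langle S_t,M\rangle=\varepsilon(m_{ij}+m_{jk})-gt$, we have
$$\Gamma(x,y,z)=\min_{0\le t\le\varepsilon}f(t),\qquad f(t)=H(x)+H(z)-H(S_t)-\lambda gt .$$
For small $\varepsilon$ and all $t\in[0,\varepsilon]$,
$$f'(t)=\frac q{q-1}\Big(t^{q-1}+(1-2\varepsilon+t)^{q-1}-2(\varepsilon-t)^{q-1}\Big)-\lambda g>0,$$
because the term in parentheses tends to $1$ uniformly in $t$. Therefore
$$\Gamma(x,y,z)=f(0)=\frac{1+(1-2\varepsilon)^q-2(1-\varepsilon)^q}{q-1}>0$$
by strict convexity of $t\mapsto t^q$. As $H(y)=0$, (6) fails for every $\beta$.

**The distance.** Assume the conditions of the theorem. A symmetric function that satisfies the triangle inequality is nonnegative, since $d(r,r)\le2d(r,r)$ and $d(r,r)\le2d(r,c)$. Setting it to zero on the diagonal preserves the inequality. It remains to check positivity for $r\ne c$.

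For $q\le1$, the conditions also hold for $M/2$, so
$$d^{\lambda,q,\beta}_M\ge d_{M/2}+d^{\lambda,q,\beta}_{M/2}\ge d_{M/2}.$$
For $q>1$, the chain rule and concavity give $H(P)\le H(r)+H(c)$ on $U(r,c)$, so $d^{\lambda,q,\beta}_M\ge d_M$. This proves Theorem 1.

**Theorem 2.** The two conditions of the theorem say precisely that
$$2\beta v+\gamma\ge(1+a)v+[q-1]_+h^2\tag{9}$$
at $v=0$ and at $v=h$. If they hold, then (9) holds on $[0,h]$, and (6) follows from (7) and (3).

Conversely, replace $M$ by $\varepsilon M$ and let $\varepsilon\to0$. For $r,c\in\{e_1,u\}$, the product $rc^\top$ maximizes $H$ on $U(r,c)$, so $F(r,c)\to-H(rc^\top)$. Then (6) and (5) give (9) at $v=0$ and at $v=h$.

Finally, the triangle inequality with a general correction $\eta$ reads $\Gamma(x,y,z)\le2\eta(y)$. Applying (8) to $\varepsilon M$ and letting $\varepsilon\to0$ gives $2\eta(y)\ge(1+a)H(y)$. ∎

## B. Proof of Theorem 3

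In each of the eight cases, $xz^\top$ maximizes $H$ on $U(x,z)$, since it is either the only plan or the uniform one. Hence (a) implies (b). We now assume (b).

**The case $q=1$.** By (b), the affine function
$$v\mapsto v_1+v_3-c_0-c_1(v_1+v_2)-c_2(v_2+v_3)-c_3v_2$$
is nonnegative on the box $\prod_l[0,\ln n_l]$. Evaluate it at $v_1=\sum_jy_jH(x^j)$, $v_2=H(y)$ and $v_3=\sum_jy_jH(z^j)$. The Markov gluing has $H(S)\ge v_1+v_3$ by concavity, and (2) follows from the chain rule.

**The case $q\in(0,1)\cup(1,2]$.**

*Step 1: a homogeneous form.* Let $L=N/(1-q)$. On nonnegative arrays, $L$ is concave and positively homogeneous of degree $q$.

Let $\mathcal K$ be the cone of pairs $(P,P')$ of nonnegative matrices of sizes $n_1\times n_2$ and $n_2\times n_3$ with $P^\top\mathbf 1=P'\mathbf 1$. Call this common marginal $y$ and its total mass $\sigma$. A gluing of such a pair is a nonnegative three-way array with marginals $P$ and $P'$. Gluings form a nonempty compact set, so we may define
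$$\Phi(P,P')=\max\{L(S):\ S\text{ is the outer plan of a gluing of }P,P'\}.$$
A convex combination of gluings is a gluing of the corresponding combination of pairs. Hence $\Phi$ is concave on $\mathcal K$. It is also homogeneous of degree $q$.

Set $c_4=1-c_1-c_2-c_3+(1-q)c_0$ and
$$\Delta(P,P')=\Phi(P,P')-c_1L(P)-c_2L(P')-c_3L(y)-c_4L(\sigma).$$
Statement (a) says that $\Delta\ge0$ on the polytope $\mathcal K_1=\mathcal K\cap\{\sigma=1\}$.

For product plans with $N(x)=A$, $N(y)=B$ and $N(z)=C$, the left side of (2) minus its right side is
$$\psi(A,B,C)=\frac{AC-c_1AB-c_2BC-c_3B-c_4}{1-q}.$$
This function is affine in each variable separately. Let $J_l$ be the closed interval with endpoints $1$ and $n_l^{1-q}$. Assumption (b) therefore gives
$$\psi\ge0\quad\text{on }J_1\times J_2\times J_3.\tag{10}$$

*Step 2: a worst pair.* A finite concave function on a polytope is lower semicontinuous on it [10, Theorems 10.2 and 20.5]. So $\Delta$ attains its minimum $\mu$ on $\mathcal K_1$, at some pair $(P,P')$. Suppose that $\mu<0$. By homogeneity,
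$$\Delta\ge\mu\,\sigma^q\quad\text{on }\mathcal K.\tag{11}$$

*Step 3: the escort direction.* Choose $j$ with $y_j\ge1/n_2$, and write $\xi=x^j$ and $\zeta=z^j$. From now on, sums over $i$ and $k$ run over the supports of $\xi$ and $\zeta$. Put
$$A=\Big(\sum_i\xi_i^{2-q}\Big)^{-1},\qquad B=y_j^{q-1},\qquad C=\Big(\sum_k\zeta_k^{2-q}\Big)^{-1}.$$
Since $2-q\ge0$, the sum $\sum_i\xi_i^{2-q}$ lies between its values at a point mass and at the uniform distribution, which are $1$ and $n_1^{q-1}$. Thus $A\in J_1$, and likewise $C\in J_3$. The choice of $j$ gives $B\in J_2$.

Define probability vectors $\hat\xi_i=A\xi_i^{2-q}$ and $\hat\zeta_k=C\zeta_k^{2-q}$, extended by zero outside the supports. Let $P_t$ be $P$ with $t\hat\xi$ added to column $j$, and let $P'_t$ be $P'$ with $t\hat\zeta$ added to row $j$. For small $t$ *of either sign*, $(P_t,P'_t)$ lies in $\mathcal K$. It has marginal $y+te_j$ and mass $1+t$.

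Let $\kappa=q/(1-q)$. Then
$$\frac{d}{dt}L(P_t)\Big|_{t=0}=\kappa\sum_iA\xi_i^{2-q}(y_j\xi_i)^{q-1}=\kappa AB .$$
In the same way, the derivatives at $0$ of $L(P'_t)$, $L(y+te_j)$ and $L(1+t)$ are $\kappa BC$, $\kappa B$ and $\kappa$.

*Step 4: the variation of $\Phi$.* Let $\varphi(t)=\Phi(P_t,P'_t)$, and let $S$ attain $\varphi(0)$. For $t\ge0$, adding $t\hat\xi\hat\zeta^\top$ to the $j$-th slice of the corresponding gluing gives a gluing of $(P_t,P'_t)$. So $\varphi(t)\ge L(S+t\hat\xi\hat\zeta^\top)$, with equality at $t=0$.

Let $\ell(w)=\kappa w^{q-1}$, with $\ell(0)=+\infty$ if $q<1$. For our range of $q$, this function is convex and decreasing on $[0,\infty)$. By Jensen's inequality and $\sum_{i,k}s_{ik}\le1$, the right derivative of $\varphi$ satisfies
$$\varphi'_+(0)\ \ge\ \sum_{i,k}\hat\xi_i\hat\zeta_k\,\ell(s_{ik})\ =\ AC\sum_{i,k}\xi_i\zeta_k\,\ell\Big(\frac{s_{ik}}{\xi_i\zeta_k}\Big)\ \ge\ AC\,\ell\Big(\sum_{i,k}s_{ik}\Big)\ \ge\ \kappa AC .$$
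Since $\varphi$ is concave on a neighborhood of $0$, it follows that $\varphi(-t)\le\varphi(0)-\kappa AC\,t$ for small $t>0$.

*Step 5: contradiction.* Steps 3 and 4, together with (10), give
$$\Delta(P_{-t},P'_{-t})\le\mu-q\,\psi(A,B,C)\,t+o(t)\le\mu+o(t)\qquad(t\downarrow0).$$
But (11) gives
$$\Delta(P_{-t},P'_{-t})\ge\mu(1-t)^q=\mu+q|\mu|t+o(t).$$
These bounds are incompatible. Hence $\mu\ge0$, which is (a).

**Failure for $q>2$.** Take $n_1=1$ and $n_2=n_3=2$, so that $S=z^\top$. Let $b=2^{1-q}$, and consider the inequality
$$b\,N(S)\le N(P')-b\,N(y)+b^2 .$$
Since $N=1-(q-1)H$, it has the form (2). For product plans it reads $(N(y)-b)(N(z)-b)\ge0$, so (b) holds. Now let
$$P'=\frac14\begin{pmatrix}1+2\varepsilon+w&1-w\\1-w&1-2\varepsilon+w\end{pmatrix},\qquad w=-(q-2)\varepsilon^2 .$$
Its marginals are $y=z=\frac12(1+\varepsilon,1-\varepsilon)$. A Taylor expansion gives
$$\begin{aligned}4^q\big(N(P')-2bN(y)+b^2\big)&=4\binom q2w^2+24\binom q3\varepsilon^2w+24\binom q4\varepsilon^4+O(\varepsilon^6)\\&=-q(q-1)^2(q-2)\,\varepsilon^4+O(\varepsilon^6).\end{aligned}$$
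This is negative for small $\varepsilon$, so (a) fails. ∎

## C. Proof of Theorem 4

**The case $q\le2$.** By (5), inequality (3) holds in the eight product cases, so Theorem 3 applies.

**The case $q>2$.** Here $0<a<1$, and (3) is equivalent to
$$N(S)+(1+a)N(y)-N(P)-N(P')\le1-a+a^2 .\tag{12}$$
We use the Markov gluing. Let $w_j=\sqrt{N(x^j)N(z^j)}\in[a,1]$. Minkowski's inequality and the concavity of $w\mapsto w^{2/q}$ give
$$N(S)\le\Big(\sum_jy_jw_j^{2/q}\Big)^q\le\Big(\sum_jy_jw_j\Big)^2 .$$
Also,
$$N(P)+N(P')=\sum_jy_j^q\big(N(x^j)+N(z^j)\big)\ge2\sum_jy_j^qw_j.$$
The left side of (12) is therefore at most
$$G(w)=\Big(\sum_jy_jw_j\Big)^2+\sum_jy_j^q(1+a-2w_j).$$
Since $G$ is convex, it suffices to bound it when every $w_j$ is $a$ or $1$. Let $K=\{j:w_j=a\}$ and $\delta=\sum_{j\in K}y_j$. Then
$$G(w)=\big(1-(1-a)\delta\big)^2+(1-a)E,\qquad E=\sum_{j\in K}y_j^q-\sum_{j\notin K}y_j^q .$$
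We have $\sum_{j\in K}y_j^q\le\delta^2$ and $N(y)\ge a$. Hence $E\le\delta^2$ and $E\le2\delta^2-a$. Averaging these two bounds with weights $\delta^2$ and $1-\delta^2$ gives $E\le2\delta^2-\delta^4-a+a\delta^2$. Substituting,
$$G(w)\le1-a+a^2-(1-a)\,\delta(1-\delta)^2(2+\delta),$$
which proves (12).

**Failure of the Markov gluing for $q<1$.** Fix a non-uniform $v\in\triangle_n$ with positive entries, and an exponent $\rho\in(1,1/q)$. For small $\varepsilon>0$, let $\theta=\varepsilon^\rho$ and
$$y=\Big(1-\varepsilon,\ \frac\varepsilon{n-1},\dots,\frac\varepsilon{n-1}\Big).$$
Define $P$ by $x^1=v$ and $x^j=u$ for $j\ge2$. Let $P'$ have first column $y-\theta\mathbf 1$, second column $\theta\mathbf 1$, and zeros elsewhere.

The outer plan of the Markov gluing has two nonzero columns. The first is at most $(1-\varepsilon)v+\varepsilon u$ entrywise, and the second is $\theta(v+(n-1)u)$. The vector $v+(n-1)u$ has sum $n$ and is not constant, so $N(v+(n-1)u)=n-\nu$ for some fixed $\nu>0$. Thus
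$$\begin{aligned}N(S)&\le N(v)+(n-\nu)\theta^q+O(\varepsilon),\\ N(P)&=aN(y)+N(v)-a+O(\varepsilon),\\ N(P')&=N(y)+n\theta^q+O(\theta\varepsilon^{q-1}).\end{aligned}$$
By the choice of $\rho$, both $\varepsilon$ and $\theta\varepsilon^{q-1}$ are $o(\theta^q)$. Therefore
$$N(P)+N(P')-N(S)-1\ge(1+a)(N(y)-1)+\nu\theta^q+o(\theta^q).$$
Dividing by $1-q$ shows that (3) fails for small $\varepsilon$. ∎

## D. Proof of Theorem 5

The ground space is $\{1,\dots,k\}\times\{1,\dots,l\}$, viewed as $k$ clusters of $l$ points. Points in different clusters are at distance $1$, and distinct points of one cluster are at distance $\varepsilon\in(0,1)$. Call a plan *feasible* if $I_q\le\alpha$. This does not depend on $\varepsilon$. Write $d=d_{M,\alpha,q}$.

**The case $q>1$.** Since $\alpha<1/(q-1)$, there are $k$ and $v\in\triangle_k$ with $H(v)=\alpha$. Take $l=3$, $w=(1-\delta,\delta,0)$, $w'=(1-\delta,0,\delta)$, and
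$$x=v\otimes w,\qquad y=v\otimes e_1,\qquad z=v\otimes w'.$$
The plans that collapse each cluster to its first point have $I_q=H(y)=\alpha$. So $d(x,y)$ and $d(y,z)$ are at most $\varepsilon$.

As $\delta\to0$,
$$I_q(xz^\top)=(q-1)H(x)H(z)\to(q-1)\alpha^2<\alpha.$$
Fix $\delta\in(0,1/2)$ for which $xz^\top$ is feasible. Then $d(x,z)<\infty$.

For any $R\in U(w,w')$, the chain rule and concavity give $H(R)-H(w')\le(1-\delta)^{q-1}H(w)$, and hence $I_q(R)>0$. Suppose that $S\in U(x,z)$ moves no mass between clusters, and let $R_i\in U(w,w')$ be its conditional plan in cluster $i$. The chain rule gives
$$I_q(S)=\alpha+\sum_iv_i^qI_q(R_i)>\alpha,$$
so $S$ is not feasible. By compactness, every feasible plan in $U(x,z)$ moves mass at least some $\tau>0$ between clusters. Thus $d(x,z)\ge\tau$, and any $\varepsilon<\tau/2$ proves the claim.

**The case $q<1$.** Let $v$ be uniform on $k$ points, with $k$ so large that $H(v)>\alpha$. For $l\ge2$, take
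$$x=v\otimes e_1,\qquad y=v\otimes u,\qquad z=v\otimes e_2 .$$
The plan $xz^\top$ has $I_q<0$ and is feasible. The only plan in $U(x,z)$ that moves no mass between clusters has $I_q=H(v)>\alpha$. As before, $\tau\le d(x,z)<\infty$ for some $\tau\in(0,1]$, which depends on neither $l$ nor $\varepsilon$.

Let $R=(1-\frac\tau4)\,\mathrm{Diag}(v)+\frac\tau4\,vv^\top$. By the chain rule, $H(R)>H(v)$. Spread each entry of $R$ uniformly over its target cluster. This gives a plan $P\in U(x,y)$ of cost at most $\tau/4+\varepsilon$, with
$$I_q(P)=H(v)-l^{1-q}\big(H(R)-H(v)\big).$$
It is feasible for large $l$. By symmetry, $d(x,y)+d(y,z)\le\tau/2+2\varepsilon$, which is less than $\tau$ when $\varepsilon<\tau/4$. ∎

## E. Proof of Theorem 6

For $P\in U(r,c)$, let
$$V(P)=2H(P)-H(r)-H(c)\ge0,\qquad D(P)=\lambda\langle P,M\rangle-\tfrac12V(P).$$
Then $\lambda d^{\lambda,q,1/2}_M(r,c)=\min_{P\in U(r,c)}D(P)$.

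If $(X,Y)\sim P$, then $V(P)=H_q(X|Y)+H_q(Y|X)$, where $H_q(X|Y)=\sum_jy_j^qH(x^j)$. For $q>1$, this quantity satisfies the triangle inequality on jointly distributed random variables [7, Proposition 5.1]. In particular, every gluing satisfies
$$V(P)\le V(S)+V(P').\tag{13}$$

Assume that $q>1$ and $\lambda m_{\min}\ge2q/(q-1)$. By (4), each of the two conditional entropies is at most $\frac q{q-1}\Pr(X\ne Y)$. Hence $V(P)\le\lambda\langle P,M\rangle$, and
$$\tfrac12V(P)\le\tfrac\lambda2\langle P,M\rangle\le D(P)\le\lambda\langle P,M\rangle .\tag{14}$$
This gives the comparison with $d_M$, and with it the identity of the indiscernibles. Symmetry is clear.

Let $P$ and $P'$ minimize $D$ on $U(x,y)$ and $U(y,z)$. Exchanging $x$ and $z$ if necessary, assume that $D(P')\le D(P)$. For any gluing, (13) and (14) give
$$D(S)\le D(P)+D(P')+V(P')\le D(P)+3D(P')\le\Big(\sqrt{D(P)}+\sqrt{D(P')}\Big)^2 .$$
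This proves the triangle inequality for the square root.

For the second statement, let $m_{ij}=m_{\min}$ and $r=\varepsilon e_i+(1-\varepsilon)e_j$. We have $D(\mathrm{Diag}(r))=0$. Move mass $t$ from each of the two diagonal cells to the cells $(i,j)$ and $(j,i)$, which preserves the marginals. If $q\le1$, the right derivative of $D$ at $t=0$ is $-\infty$. If $q>1$, it is
$$2\lambda m_{\min}-\frac q{q-1}\big(\varepsilon^{q-1}+(1-\varepsilon)^{q-1}\big),$$
which is negative for small $\varepsilon$ when $\lambda m_{\min}<q/(2(q-1))$. In both cases, $d^{\lambda,q,1/2}_M(r,r)<0$. ∎
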